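# ON NONLINEAR PROGRAMMING WITH EQUALITY CONSTRAINTS OVER PRODUCTS OF NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [1] studied the problem $(\bar P)$ of minimizing $f(x)$ subject to $x\in A$, $g(x)\in B$ and $h(x)=0\in R^m$ in Banach spaces. He sought a multiplier inequality valid on a convex cone *spanned* by $A$, rather than on one inscribed in $A$. He obtained it by assuming that, locally, the convex hull of $A$ contains no new feasible points.

This paper asks what survives without convexity when $A$ is a product of sets, as in multi-stage, allocation and complementarity problems. Suppose that $p$ inequality constraints are active. We shall show that, however many factors there are, one non-zero multiplier has the following properties on *all but at most $m+p$ of them*.

1. If the data have linear differentials at the optimal point and $h$ is continuous, the multiplier inequality holds on the closed convex hull of all directions tangent to arcs in the factor. The factors are arbitrary subsets of Banach spaces, and no constraint qualification is imposed (Theorem 3.1).
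2. If the data are additively separable and merely continuous, the factors are locally compact and the minimum is strict, then the Lagrangians of nearby multipliers have true local minima on the factor, arbitrarily near the optimal point. For linear data this gives Tagawa's inequality at those points (Theorem 3.2).
3. In finite dimensions, if the factors are closed, their tangent directions come from arcs and an exact penalty exists, the multiplier in 1 can be taken normal, and can be made to satisfy Mordukhovich's condition on *every* factor (Theorem 3.3).

For $p=0$, the bound $m$ is best possible in all three statements.

Section 2 contains a theorem of the alternative and two auxiliary lemmas. Section 3 proves the main results, compares them with earlier work, and gives examples showing their limits. Section 4 treats the design of a linear unbiased estimate and a control-affine problem with restricted phase coordinates. In the latter, one adjoint function satisfies the inequalities arising from all point variations, of any order and whether summable or not, except at fewer than $n$ instants of each interior arc, where $n$ is the dimension of the state.

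## § 2. Preliminaries.

Throughout, "optimal" means locally optimal, $s^+=\max(s,0)$, and $|I|$ is the number of elements of a set $I$. A mapping $F$ is differentiable at $\bar x$ in the sense of Neustadt if $(F(\bar x+\varepsilon y)-F(\bar x))/\varepsilon\to F_{\bar x}(x)$ as $\varepsilon\downarrow0$ and $y\to x$.

For $\bar x\in A$, the tangent cone $LC(A,\bar x)$ consists of the limits of $(x^k-\bar x)/\varepsilon_k$ with $x^k\in A$ and $\varepsilon_k\downarrow0$. The cone $P(A,\bar x)$ used in [1] is the intersection, over all neighborhoods $V$ of $\bar x$, of the closed convex cones generated by $(A\cap V)-\bar x$. For closed $A\subset R^n$, the limiting normal cone $\mathcal N(A,\bar x)$ consists of the limits of functionals $\xi^k$ which are non-positive on $LC(A,x^k)$, where $x^k\in A$ and $x^k\to\bar x$.

DEFINITION 2.1. A vector $v$ is an *attainable direction* of $A$ at $\bar x$ if there is a continuous $\gamma:[0,1]\to A$ with $\gamma(t)=\bar x+tv+o(t)$. The set of these directions is denoted by $T(A,\bar x)$, and its closed convex hull by $Q(A,\bar x)$.

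We always have $T\subset LC$ and $Q\subset P$, and $Q=P$ if $A$ is convex. It is well known that $T=LC$ for semialgebraic sets and for finite unions of closed convex sets.

The first lemma will let us choose, continuously in the multiplier, at most one arc in each factor. It is a variant of Ostrand's theorem on disjoint refinements [7].

Let $J_1,\dots,J_N$ be disjoint finite sets, and for each $j$ in their union let $s_j$ be a non-negative function on a set $\Sigma_0$. Call a non-empty $I\subset\{1,\dots,N\}$ *crowded* if there is a mapping $\pi:\Sigma_0\to R^{|I|}$ such that $s_j=\sigma_j\circ\pi$ for all $j\in J_i$, $i\in I$, where each $\sigma_j$ is Lipschitz and positively homogeneous of degree one.

LEMMA 2.1. *Suppose that for each $\lambda\in\Sigma_0$ there is a crowded set $I$ with $\max_{j\in J_i}s_j(\lambda)>0$ for all $i\in I$. Then there are weights $w_j>0$ such that the functions*

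$$t_j=\Big(w_js_j-\max_{k\in J_i,\ k\ne j}w_ks_k\Big)^+\qquad(j\in J_i)\tag{2.1}$$

*have no common zero in $\Sigma_0$. Here an empty maximum is $0$.*

PROOF. Fix $\pi$ and the $\sigma_j$ for each crowded set. Take a crowded set $I$, and two distinct elements $j_i,k_i\in J_i$ for each $i\in I$. The mapping
$$z\mapsto\big(\sigma_{j_i}(z)/\sigma_{k_i}(z)\big)_{i\in I}$$
is locally Lipschitz on the part of the unit sphere of $R^{|I|}$ where all denominators are positive. The sphere has dimension $|I|-1$, so the image is a null set in $R^{|I|}$. There are finitely many choices of $I$, $j_i$ and $k_i$. By Fubini's theorem we can choose the weights so that, for every choice, $(w_{k_i}/w_{j_i})_{i\in I}$ lies outside the corresponding image.

Suppose that all $t_j$ vanish at $\lambda$, and let $I$ be given by the hypothesis. For each $i\in I$, the positive number $\max_{j\in J_i}w_js_j(\lambda)$ is then attained at two distinct indices $j_i,k_i$. Hence $\pi(\lambda)\neq0$, and $(w_{k_i}/w_{j_i})_{i\in I}$ is the image of $\pi(\lambda)/|\pi(\lambda)|$. This contradicts the choice of the weights. Q. E. D.

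Formula (2.1) makes sense wherever the $s_j$ are defined, and it preserves continuity. At any point, at most one $t_j$ with $j\in J_i$ is positive, and $t_j>0$ implies $s_j>0$.

Next, let $W$ be a Banach space and $\Delta$ a non-empty weak\* compact convex subset of $W^*$ with $0\notin\Delta$. Let $\Lambda$ be the cone of functionals $\lambda=(s\mu,\alpha)$ on $W\times R^m$ with $s\ge0$, $\mu\in\Delta$ and $\alpha\in R^m$. Let $K$ and $K_i$ $(i\in\mathcal I)$ be arbitrary subsets of $W\times R^m$, where $\mathcal I$ may be infinite. Put
$$\Lambda_0=\{\lambda\in\Lambda\mid\lambda\ge0\text{ on }K\},\qquad E(\lambda)=\{i\in\mathcal I\mid\lambda(a)<0\text{ for some }a\in K_i\}.$$
For $I\subset\mathcal I$, let $r(I)\le\infty$ be the dimension of the space of functions on $\Lambda_0$ spanned by $\lambda\mapsto\lambda(a)$, $a\in\bigcup_{i\in I}K_i$. Thus $r(I)\le\dim\operatorname{span}\Lambda_0$.

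LEMMA 2.2. *At least one of the following statements holds.*

(i) *There is a non-zero $\lambda\in\Lambda_0$ such that $|I|\le r(I)-1$ for every non-empty finite $I\subset E(\lambda)$.*

(ii) *There exist*

- *a finite set $J$, divided into a part $J_*$ and parts $J_i$ $(i\in\mathcal I)$,*
- *vectors $a_j=(a_j',a_j'')$, lying in $K$ for $j\in J_*$ and in $K_i$ for $j\in J_i$,*
- *a compact set $S\subset R_+^J$, each point of which has at most one non-zero coordinate in each $J_i$,*
- *a number $c>0$,*

*with the following property. If $\phi:S\to R^m$ is continuous and $|\phi(\theta)-\sum\theta_ja_j''|\le c$ on $S$, then some $\theta\in S$ satisfies*
$$\phi(\theta)=0,\qquad\mu\Big(\sum\theta_ja_j'\Big)\le-c\quad\text{for all }\mu\in\Delta.\tag{2.2}$$

PROOF. Assume that (i) fails. Let $C=\Delta\times\{|\alpha|\le1\}$, and for $u=(\mu,\alpha)\in C$ put $\lambda_u=((1-|\alpha|)\mu,\alpha)$. The set $\Sigma$ of all $\lambda_u$ is weak\* compact and does not contain $0$. The same is true of $\Sigma_0=\Sigma\cap\Lambda_0$.

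For each $\lambda\in\Sigma_0$ there are a non-empty finite set $I$ with $r(I)\le|I|$ and vectors in the sets $K_i$, one for each $i\in I$, on which $\lambda$ is negative. The same vectors serve in a neighborhood of $\lambda$. Hence finitely many vectors $a_j\in K_i$, $j\in J_i$, serve on all of $\Sigma_0$.

Put $s_j(\lambda)=(-\lambda(a_j))^+$. If $r(I)\le|I|$, the functions $\lambda(a_j)$ with $j\in J_i$, $i\in I$, are linear combinations of $|I|$ functions on $\Sigma_0$, so $I$ is crowded. Lemma 2.1 therefore gives continuous functions $t_j$ on $\Sigma$ whose common zeros form a compact set disjoint from $\Sigma_0$. Cover this set by finitely many sets $\{\lambda(a_j)<0\}$ with $a_j\in K$, $j\in J_*$, and put $t_j(\lambda)=(-\lambda(a_j))^+$ for $j\in J_*$.

At each $\lambda\in\Sigma$, all the terms $t_j(\lambda)\lambda(a_j)$ are non-positive and one is negative. So there is $c>0$ with
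$$\lambda\Big(\sum t_j(\lambda)a_j\Big)\le-2c\quad\text{on }\Sigma.$$
Let $S=t(\Sigma)$, where $t=(t_j)_{j\in J}$. Given $\phi$, define
$$G'(u)=\sum t_j(\lambda_u)a_j',\qquad G''(u)=\phi(t(\lambda_u)).$$
Then
$$(1-|\alpha|)\,\mu(G'(u))+\alpha\,G''(u)\le-c\quad\text{for all }u=(\mu,\alpha)\in C.\tag{2.3}$$

We use Ky Fan's inequality [10]: if $C$ is a compact convex subset of a Hausdorff linear topological space, and $\chi(u,\tilde u)$ is continuous in $u$, affine in $\tilde u$ and zero for $u=\tilde u$, then some $u\in C$ satisfies $\chi(u,\tilde u)\le0$ for all $\tilde u\in C$. Take
$$\chi(u,\tilde u)=(\tilde\mu-\mu)(G'(u))+(\tilde\alpha-\alpha)G''(u).$$
This is continuous in $u$, since $G'$ has values in a finite-dimensional space. We obtain $u=(\mu,\alpha)$ with
$$\mu(G'(u))=\max_{\tilde\mu\in\Delta}\tilde\mu(G'(u)),\qquad\alpha\,G''(u)=|G''(u)|.$$
If $G''(u)\ne0$, then $|\alpha|=1$ and (2.3) is violated. Hence $G''(u)=0$, and (2.3) gives $\mu(G'(u))\le-c$. Thus $\theta=t(\lambda_u)$ satisfies (2.2). Q. E. D.

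The last lemma supplies a substitute for descending arcs in sets which may contain no arcs.

LEMMA 2.3. *Let $A$ be a metric space whose closed ball $V$ with center $\bar x$ and radius $\varepsilon$ is compact. Let $F:A\to R^d$ be continuous and $\lambda\in R^d$. Suppose that $\lambda F$ has no local minimum point at distance less than $\varepsilon$ from $\bar x$. Then for all $a\in V$ and $\delta>0$ there are a point $b$ at distance $\varepsilon$ from $\bar x$ and a continuous $\gamma:[0,1]\to R^d$ such that*
$$\gamma(0)=F(a),\quad\gamma(1)=F(b),\quad\operatorname{dist}(\gamma(t),F(V))\le\delta,\quad\lambda\gamma(t)\le\lambda\gamma(0).$$

PROOF. Let $D=\{x\in V\mid\lambda F(x)\le\lambda F(a)\}$. Let $D'$ be the set of points which can be reached from $a$ by a finite chain in $D$ along which consecutive values of $F$ differ by less than $\delta$. This set is open and closed in $D$, hence compact. Let $b$ minimize $\lambda F$ on $D'$. A point of $V$ near $b$ lies either in $D'$ or outside $D$, so $b$ is a local minimum point of $\lambda F$ on $V$. By hypothesis, $b$ is at distance $\varepsilon$ from $\bar x$. Take for $\gamma$ the polygon through the values of $F$ along a chain from $a$ to $b$. Q. E. D.

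## § 3. Nonlinear programming over products of nonconvex sets.

Let $X=X_0\times X_1\times\dots\times X_N$ and $Y$ be real Banach spaces, and regard each $X_i$ as a subspace of $X$. Let $A_i\subset X_i$, let $B\subset Y$ be a closed convex cone with non-empty interior, and let $F=(f,g,h)$ map $X$ into $R\times Y\times R^m$. The problem is

$$(\bar P)\qquad\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&x\in A=A_0\times A_1\times\dots\times A_N,\quad g(x)\in B,\quad h(x)=0.\end{aligned}$$

A *multiplier* at a feasible point $\bar x$ is a triple $\lambda=(\eta,y^*,\alpha)\in R\times Y^*\times R^m$ such that
$$\eta\ge0,\qquad y^*\le0\text{ on }B,\qquad y^*(g(\bar x))=0.\tag{3.1}$$
Let $p\le\infty$ be the dimension of the span of the functionals $y^*$ occurring in (3.1). For finitely many scalar inequalities, $p$ is the number of active ones.

THEOREM 3.1. *Let $\bar x$ be optimal for $(\bar P)$. Assume that*

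(a) *$A_0$ is convex, while $A_1,\dots,A_N$ are arbitrary,*

(b) *$F$ is differentiable at $\bar x$ in the sense of Neustadt, $F_{\bar x}$ is linear and continuous, and $h$ is continuous near $\bar x$.*

*Then there exist a non-zero multiplier $\bar\lambda$ and a set $E\subset\{1,\dots,N\}$ such that*
$$\bar\lambda F_{\bar x}(v)\ge0\quad\text{for all }v\in P(A_0,\bar x_0),\tag{3.2}$$
$$\bar\lambda F_{\bar x}(v)\ge0\quad\text{for all }v\in Q(A_i,\bar x_i),\ i\notin E,\tag{3.3}$$
$$|E|\le m+p.\tag{3.4}$$

*More precisely, and also when $p=\infty$, every non-empty $I\subset E$ satisfies $|I|\le r(I)-1$. Here $r(I)$ is the dimension of the span of the functions $\lambda\mapsto\lambda F_{\bar x}(v)$, $v\in T(A_i,\bar x_i)$, $i\in I$, on the cone of all multipliers satisfying (3.2).*

PROOF. Fix $b\in\operatorname{int}B$. Let $W=R\times Y$, and let $\Delta$ consist of the pairs $(\eta,y^*)$ satisfying (3.1) and $\eta-y^*(b)=1$. On the polar of $B$ we have $\|y^*\|\le\text{const}\cdot(-y^*(b))$. Hence $\Delta$ is weak\* compact, and $\Lambda$ is the cone of all multipliers. Apply Lemma 2.2 with
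$$K=F_{\bar x}(A_0-\bar x_0),\qquad K_i=F_{\bar x}(T(A_i,\bar x_i)).$$
Statement (i) gives the theorem with $E=E(\bar\lambda)$, since $r(I)\le1+p+m$. It remains to exclude (ii).

Suppose that (ii) holds, and write $a_j=F_{\bar x}(v_j)$. For $j\in J_i$, let $\gamma_j$ be an arc in $A_i$ with initial direction $v_j$. For $j\in J_*$, let $\gamma_j(t)=\bar x_0+tv_j$. For $\theta\in S$ put
$$x(\varepsilon,\theta)=\bar x+\sum_{j\in J}\big(\gamma_j(\varepsilon\theta_j)-\gamma_j(0)\big),\qquad v(\theta)=\sum_{j\in J}\theta_jv_j.$$
For small $\varepsilon$ the point $x(\varepsilon,\theta)$ belongs to $A$, because $A_0$ is convex and at most one arc is used in each other factor. It is continuous in $\theta$, and $(x(\varepsilon,\theta)-\bar x)/\varepsilon\to v(\theta)$ uniformly. By (b) and the compactness of $S$,
$$\frac{F(x(\varepsilon,\theta))-F(\bar x)}{\varepsilon}\longrightarrow\sum\theta_ja_j\quad\text{uniformly on }S.\tag{3.5}$$

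Apply (ii) to $\phi(\theta)=h(x(\varepsilon,\theta))/\varepsilon$ and pass to a subsequence. We get $\varepsilon_k\downarrow0$ and $\theta^k\to\theta$ such that $x^k=x(\varepsilon_k,\theta^k)$ satisfies $h(x^k)=0$. By (2.2), the vector $v=v(\theta)$ satisfies $f_{\bar x}(v)<0$, and $y^*(g_{\bar x}(v))<0$ for every non-zero $y^*$ in (3.1).

It follows that $g_{\bar x}(v)$ lies in the open convex cone $\operatorname{int}B-R_+g(\bar x)$. Indeed, a functional separating it from this cone would be a non-zero $y^*$ in (3.1) with $y^*(g_{\bar x}(v))\ge0$. Thus $g_{\bar x}(v)+\kappa g(\bar x)\in\operatorname{int}B$ for some $\kappa\ge0$. For large $k$, (3.5) gives
$$g(x^k)=(1-\varepsilon_k\kappa)g(\bar x)+\varepsilon_k\big(g_{\bar x}(v)+\kappa g(\bar x)+o(1)\big)\in B$$
and $f(x^k)<f(\bar x)$. Since $x^k\to\bar x$, this contradicts optimality. Q. E. D.

For the next two theorems we omit $A_0$ and consider scalar inequalities $g_1\le0,\dots,g_p\le0$, all active at $\bar x$; inactive ones may be discarded. We normalize $f(\bar x)=0$, so that $F(\bar x)=0$. Put $d=1+p+m$ and $e=(1,0,\dots,0)\in R^d$. The multipliers form the cone $\Lambda=R_+^{1+p}\times R^m$. The projection $\Pi$ onto $\Lambda$ replaces the first $1+p$ coordinates by their positive parts. For $z,u\in R^d$ and $\lambda\in\Lambda$,
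$$\Pi z\cdot z=|\Pi z|^2,\qquad\lambda\cdot z\le\lambda\cdot\Pi z,\qquad|\Pi(z+u)|\le|\Pi z+u|.\tag{3.6}$$
Moreover, $\frac12|\Pi z|^2$ has the continuous gradient $\Pi z$.

THEOREM 3.2. *Assume that*

(c) *$A_1,\dots,A_N$ are locally compact metric spaces, and $F(x)=\sum F_i(x_i)$ with $F_i:A_i\to R^d$ continuous,*

(d) *$\bar x$ is a strict local minimum of $(\bar P)$.*

*Then there exist a set $E$ with $|E|\le m+p$, unit multipliers $\lambda^k\to\bar\lambda$, and points $x_i^k\to\bar x_i$ for $i\notin E$, such that*
$$x_i^k\text{ is a local minimum point of }\lambda^kF_i\text{ on }A_i\quad\text{for all }k\text{ and all }i\notin E.\tag{3.7}$$

*If the $A_i$ are closed subsets of Euclidean spaces and the $F_i$ are of class $C^1$, we can also arrange that*
$$-\bar\lambda F_i'(\bar x_i)\in\mathcal N(A_i,\bar x_i)\quad\text{for all }i=1,\dots,N.\tag{3.8}$$

For linear $F_i$, (3.7) implies that $\lambda^kF_i\ge0$ on $P(A_i,x_i^k)$.

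PROOF. Fix $\varepsilon\in(0,1)$ so small that the closed balls $V_i$ of radius $\varepsilon$ about $\bar x_i$ are compact, and $\bar x$ is the only zero of $\Pi F$ in $V=\prod V_i$. Let $V'$ be the compact set of those $x\in V$ for which some $x_i$ is at distance exactly $\varepsilon$ from $\bar x_i$. Choose $\tau>0$ with $|\Pi F|\ge3\tau$ on $V'$, and put
$$\rho(z)=|\Pi(z+\tau e)|\ge|\Pi z|.$$
The function $\rho$ is 1-Lipschitz. Let $a$ minimize $\rho\circ F$ on $V$, with minimum value $\rho_0$. Since $\rho(F(\bar x))=\tau$, we have $0<\rho_0\le\tau$ and $a\notin V'$. Define
$$\lambda^*=\Pi(F(a)+\tau e)/\rho_0,\qquad\Sigma_0=\{\lambda\in\Lambda\mid|\lambda|=1,\ |\lambda-\lambda^*|\le\varepsilon\}.$$

Call an index $i$ *bad* for $\lambda$ if $\lambda F_i$ has no local minimum point at distance less than $\varepsilon$ from $\bar x_i$. We claim that some $\lambda\in\Sigma_0$ has at most $d-1$ bad indices.

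Suppose not, and put $\delta=\rho_0\varepsilon^2/(4N)$. For each $\mu\in\Sigma_0$ choose $d$ bad indices. For each of them, Lemma 2.3 gives a path $\gamma$ issuing from $F_i(a_i)$. The function
$$s_\gamma(\lambda)=\Big(\delta|\lambda|-\max_{0\le t\le1}\lambda\cdot(\gamma(t)-\gamma(0))\Big)^+$$
is Lipschitz and positively homogeneous on $R^d$, and $s_\gamma(\mu)>0$. By compactness we may keep finitely many paths $\gamma_j$, grouped into sets $J_i$ according to their factors, so that at each point of $\Sigma_0$ at least $d$ groups contain a positive $s_{\gamma_j}$.

Every set of $d$ indices is crowded, with $\pi$ the identity. So Lemma 2.1 applies. Multiply the functions (2.1) by a large constant and truncate them at $1$. We obtain continuous $t_j:R^d\to[0,1]$ with $\max_jt_j=1$ on $\Sigma_0$. Put
$$z(\lambda)=F(a)+\sum_j\big(\gamma_j(t_j(\lambda))-\gamma_j(0)\big).$$
At most one path is used in each factor. Hence $z(\lambda)$ is within $N\delta$ of $F(V)$, and within $N\delta$ of $F(V')$ if $\lambda\in\Sigma_0$. Consequently
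$$\rho(z(\lambda))\ge\rho_0-N\delta>0\ \text{ for all }\lambda,\qquad\rho(z(\lambda))\ge3\tau-N\delta\ \text{ for }\lambda\in\Sigma_0.\tag{3.9}$$
Since $t_j>0$ implies $s_{\gamma_j}>0$, we also have $\lambda\cdot(z(\lambda)-F(a))\le N\delta|\lambda|$.

By Brouwer's theorem, the mapping $\lambda\mapsto\Pi(z(\lambda)+\tau e)/\rho(z(\lambda))$ has a fixed point $\lambda$ in $\{\lambda\in\Lambda\mid|\lambda|\le1\}$. It is a unit vector, and (3.6) gives
$$\rho(z(\lambda))=\lambda\cdot(z(\lambda)+\tau e)\le\rho_0\,\lambda\cdot\lambda^*+N\delta=\rho_0-\tfrac12\rho_0|\lambda-\lambda^*|^2+N\delta.$$
The first inequality in (3.9) now yields $|\lambda-\lambda^*|^2\le4N\delta/\rho_0=\varepsilon^2$, so $\lambda\in\Sigma_0$. The second then yields $3\tau\le\rho_0+2N\delta<2\tau$. This contradiction proves the claim.

Let $\varepsilon=\varepsilon_k\downarrow0$, and let $\lambda^k$ be given by the claim. Along a subsequence, $\lambda^k$ converges and its set $E$ of bad indices is constant. This proves (3.7).

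In the $C^1$ case, $a$ is a local minimum point of the $C^1$ function $\frac12(\rho\circ F)^2$ on $A$. Hence $\lambda^*F_i'(a_i)\ge0$ on $LC(A_i,a_i)$ for every $i$. Along our subsequence $a\to\bar x$ and $\lambda^*\to\bar\lambda$, which gives (3.8). Q. E. D.

For $N=0$, Theorem 3.1 is the convex case of Theorem 3.1 in [1], with linear differentials. The rule of Neustadt [2], like its descendants (see [18]), requires a choice of a convex approximating cone, and its multiplier depends on that choice. The rule of Mordukhovich [3] gives (3.8), which need not imply the multiplier inequality even on $T(A_i,\bar x_i)$. When $m=0$, the count (3.4) can also be obtained from Neustadt's rule and the colorful Helly theorem in the form of [9]. When equality constraints are present, Theorem 3.1 can exclude points which pass both classical tests.

EXAMPLE 3.1. In the $(v,u)$-plane, let $A_1=A_2$ be the union of the rays through $(-1,0)$, $(1,1)$ and $(1,-1)$. Let $f$ and $h$ be any continuous functions which vanish at the origin and have differentials $v_1+v_2$ and $u_1+u_2$ there. Every non-zero multiplier violates (3.3) on both factors. Since $m=1$, the origin is not optimal. Yet every convex cone in $A_1\times A_2$ lies in a product of two rays, and each such product admits one of the multipliers $(1,0)$, $(0,\pm1)$. The multiplier $(0,1)$ also satisfies Mordukhovich's condition.

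Theorem 3.1 also applies to complementarity constraints. Write each biactive pair as a factor $\{y,z\ge0,\ yz=0\}$, tied by two equations to the original variables, which form $A_0$. Suppose that the gradients of the active constraints satisfy $k$ independent linear relations. Then $r(I)\le k+1$, so some non-zero multiplier has the signs of strong stationarity at all but $k$ pairs. The case $k=0$ is known from Scheel and Scholtes [11].

The count $m+p$ recalls the Shapley–Folkman lemma, used for separable problems by Aubin and Ekeland [5] and recently by Dey and Xu [6]. Those results describe solutions of the convexified problem, whereas ours describe a given local solution of the original one. Kane [8] combined paths with a fixed point argument to solve equations exactly in sums of copies of one path-connected set. Theorem 3.2 is a derivative-free counterpart of the bound on the index of the Hessian of the Lagrangian (see [12]). A related additivity of indices for products of nonsmooth sets occurs in Słodkowski's work on local maximum sets [13].

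To obtain a normal multiplier, we use the following regularity assumption of exact penalty type.

(RA): There is $\kappa>0$ such that $f(x)+\kappa\big(|g(x)^+|+|h(x)|\big)\ge f(\bar x)$ for all $x\in A$ near $\bar x$.

It holds at an optimal point whenever $f$ is locally Lipschitz and the constraints admit a local linear error bound on $A$.

THEOREM 3.3. *Let the $A_i$ be closed subsets of Euclidean spaces with $T(A_i,\bar x_i)=LC(A_i,\bar x_i)$. Let $F$, not necessarily separable, be differentiable at $\bar x$, and assume* (RA). *Then there exist a multiplier $\bar\lambda$ with $\bar\eta=1$ and a set $E$ with $|E|\le m+p$ such that (3.3) holds and*
$$-\bar\lambda F_{\bar x}|_{X_i}\in\mathcal N(A_i,\bar x_i)\quad\text{for all }i=1,\dots,N.\tag{3.10}$$

PROOF. Put $M=F_{\bar x}$, $C=\prod LC(A_i,\bar x_i)$ and $\rho(v)=|\Pi(Mv+e)|$. Every $v\in C$ is the initial direction of an arc in $A$. Applying (RA) along this arc gives
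$$0\le f_{\bar x}(v)+\kappa\big(|g_{\bar x}(v)^+|+|h_{\bar x}(v)|\big)\le\rho(v)-1+2\kappa\rho(v).$$
Hence $\rho_0=\inf_C\rho>0$.

We first show that any $v\in C$ can be replaced, without increasing $\rho$, by a point of $C$ with at most $d-1$ non-zero components. The convex cone $D$ generated by $Mv_1,\dots,Mv_N$ is closed and contained in $MC$. Along the segment from $Mv$ to $Mv-\Pi(Mv+e)$, the function $|\Pi(z+e)|$ decreases to zero. So the segment leaves $D$, and it contains a point $z$ of the boundary of $D$ in $R^d$. By Carathéodory's theorem, $z$ is a positive combination of linearly independent vectors $Mv_i$. Their number is less than $d$, since $z$ is not interior to $D$. The same combination of the $v_i$ is the required point.

We can therefore take a minimizing sequence $v^k$ whose components vanish outside a fixed set $E$ with $|E|\le d-1$. We may assume that $\Pi(Mv^k+e)\to\lambda=(\eta,y^*,\alpha)$, where $|\lambda|=\rho_0$.

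If $i\notin E$, $u\in LC(A_i,\bar x_i)$ and $s>0$, then $v^k+su\in C$. By (3.6), $|\lambda|\le|\lambda+sMu|$. Letting $s\downarrow0$ gives $\lambda Mu\ge0$, and hence (3.3). Likewise, $v^k/(1+s)\in C$ gives $(1+s)|\lambda|\le|\lambda+se|$. Hence $\eta\ge|\lambda|^2>0$.

Finally, Ekeland's principle applied to $\frac12\rho^2$ gives $w^k\in C$ with $|w^k-v^k|\to0$ and
$$\operatorname{dist}\big(-\Pi(Mw^k+e)M,\ \mathcal N(C,w^k)\big)\to0.$$
The limiting normal cone of a product is the product of the limiting normal cones. Also, every limiting normal to $LC(A_i,\bar x_i)$, at any of its points, belongs to $\mathcal N(A_i,\bar x_i)$ ([4], Propositions 6.41 and 6.27). Thus $\bar\lambda=\lambda/\eta$ satisfies (3.10). Q. E. D.

The remaining examples show the limits of these theorems. In all of them $p=0$.

EXAMPLE 3.2. *The bound $m$ is attained.* Write points of $R\times R^m$ as $(v,u)$, and let $e_1,\dots,e_m$ be the standard basis of $R^m$. Take $N=2m$, $f=\sum v_i$, $h=\sum u_i$, and
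$$A_i=\{(-|t_i|-t_i^2,\ t_ie_i)\mid t_i\in R\},\qquad A_{m+i}=\{(v,u)\mid v=2\|u\|_1\}\qquad(1\le i\le m).$$
On $A$ we have $f+2\|h\|_1\ge\sum(|t_i|-t_i^2)$. So (RA) holds at the origin. Near the origin, a feasible point with $f\le0$ has all $t_i=0$, and then all its components vanish. Thus the minimum is strict. If $\eta>0$, each of the first $m$ factors violates (3.3) and carries no local minimum of the Lagrangian. If $\eta=0$ and $\alpha\ne0$, the same is true of each of the last $m$ factors.

EXAMPLE 3.3. *The inequality on $P(A_i,\bar x_i)$ itself may fail for every factor.* Let $\varphi(t)=t^2$ for $t\le0$ and $\varphi(t)=-t^3$ for $t\ge0$. Minimize $\sum v_i$ subject to $\sum t_i=0$, with every $A_i$ equal to the curve $v=\varphi(t)$. At a feasible point with $\sigma=\sum t_i^+$, the cost is at least $\sigma^2/N-\sigma^3$. So the origin is a strict local minimum, although $P(A_i,0)=R^2$ for all $i$. One must therefore reduce the cone, as in Theorem 3.1, or move the point, as in Theorem 3.2.

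*Strictness is needed in Theorem 3.2.* Take instead $f_i(s,t)=(1+s)\varphi(t)$ and $h_i(s,t)=t$ on $\{|s|<\frac12\}$. The origin is still a local minimum, but no non-zero multiplier gives a local minimum on any factor.

EXAMPLE 3.4. *Arcs are needed in Theorem 3.1.* Keep the linear data of Example 3.3. Let each $A_i$ consist of the origin and a sequence tending to it with dense directions. Choose all non-zero $t$-coordinates, in all the factors together, linearly independent over the rationals. Then only the origin is feasible, while $LC(A_i,0)=R^2$ for every $i$.

## § 4. Some applications.

We return to the two subjects treated in [1], now in nonconvex form.

The first is linear unbiased estimation in which the regression vectors may also be chosen. We observe $z_i=s_i\cdot\beta+\epsilon_i$, $i=1,\dots,N$, where $\beta\in R^m$ is unknown and the errors are uncorrelated, with mean zero and unit variance. Each $s_i$ is chosen from an arbitrary closed set $D_i\subset R^m$. The best unbiased estimate $\sum a_iz_i$ of a given linear form $c\cdot\beta$ solves

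$$(E_1)\qquad\text{minimize }\sum a_i^2\quad\text{subject to}\quad(a_i,s_i)\in R\times D_i,\quad\sum a_is_i=c.$$

If $M(s)=\sum s_is_i'$ is nonsingular, the optimal weights for the design $s$ are unique, and the variance is $c'M(s)^{-1}c$. Suppose that $\bar s$ is a strict local minimum of this variance. With its weights $\bar a$, it is then a strict local minimum of $(E_1)$, and Theorem 3.2 applies.

Condition (3.8) gives $2\bar\eta\bar a_i+\bar\alpha\cdot\bar s_i=0$ for all $i$. Since the $\bar s_i$ span $R^m$, we have $\bar\eta>0$. The vector $b=-\bar\alpha/(2\bar\eta)$ satisfies $\bar a_i=b\cdot\bar s_i$, and hence $M(\bar s)b=c$. For large $k$ put $b^k=-\alpha^k/(2\eta^k)$. Up to a positive factor and a constant, the function in (3.7) is
$$(a-b^k\cdot s)^2-(b^k\cdot s)^2.$$
At a local minimum of this function, $a=b^k\cdot s$ and $s$ is a local maximum point of $|b^k\cdot s|$. This proves the following.

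THEOREM 4.1. *Let $\bar s\in\prod D_i$, with $M(\bar s)$ nonsingular, be a strict local minimum of the variance. Then there are vectors $b^k\to M(\bar s)^{-1}c$ such that, for all but at most $m$ indices $i$, the point $\bar s_i$ is a limit of local maximum points of $|b^k\cdot s|$ on $D_i$.*

This is a local counterpart, for designs with exactly $N$ observations, of Elfving's condition [14] for designs with divisible observations.

The second subject is the control problem on $[t_0,t_1]$

$$(P_1)\qquad\begin{aligned}&\text{minimize}&&f(x(t_1))\\&\text{subject to}&&\dot x=\varphi_0(t,x)+\varphi_1(t,x)u,\quad x(t_0)=x_0\in R^n,\quad u(t)\in U,\\&&&h(x(t_1))=0\in R^m,\qquad g(x(t))\le0\ \text{ for all }t.\end{aligned}$$

Here $U$ is a compact convex subset of a Euclidean space, and controllers are measurable. The functions $\varphi_0,\varphi_1$ and their $x$-derivatives are continuous, $f,g,h$ are of class $C^1$, and $g$ is scalar. Let $(\bar x,\bar u)$ be optimal among the processes whose controllers are near $\bar u$ in $L^1$. Let $\Phi(t,s)$ be the transition matrix of the linearized equation, and put $\Gamma=\{t\mid g(\bar x(t))=0\}$.

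Call $v\in R^n$ a *variational vector at* $\tau\in(t_0,t_1)$ if there are controllers $u_\varepsilon$, continuous in $L^1$ with respect to $\varepsilon\ge0$, such that $u_0=\bar u$, $u_\varepsilon=\bar u$ outside an interval which shrinks to $\tau$ as $\varepsilon\to0$, and
$$x_\varepsilon(t_1)=\bar x(t_1)+\varepsilon\Phi(t_1,\tau)v+o(\varepsilon).\tag{4.1}$$
No relation is required between $\varepsilon$ and the length of the interval, so variations of every order are included.

Apply Lemma 2.2 with $W=R\times C(\Gamma)$ and $\mathcal I=(t_0,t_1)\setminus\Gamma$. Let $\Delta$ consist of the pairs $(\eta,\nu)$, where $\eta\ge0$, $\nu$ is a non-negative measure on $\Gamma$, and $\eta+\nu(\Gamma)=1$. To a function $\xi$ we assign the vector
$$a(\xi)=\big(f'\xi(t_1),\ (g'(\bar x)\xi)|_\Gamma,\ h'\xi(t_1)\big),$$
where $f'$ and $h'$ are evaluated at $\bar x(t_1)$. Let $K$ consist of the vectors $a(\xi)$ with
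$$\xi(t)=\int_{t_0}^t\Phi(t,s)\varphi_1(s,\bar x(s))(u(s)-\bar u(s))\,ds$$
for some controller $u$. Let $K_\tau$ consist of those with $\xi(t)=0$ for $t\le\tau$ and $\xi(t)=\Phi(t,\tau)v$ for $t>\tau$, where $v$ is variational at $\tau$.

Suppose that (ii) holds, with $a_j=a(\xi_j)$. Let $u_j$ $(j\in J_*)$ and $u^j_\varepsilon$ $(j\in J_\tau)$ be the corresponding controllers. Surround the finitely many instants involved by disjoint windows which depend only on $\varepsilon$, shrink to these instants, and contain the supports of all $u^j_{\varepsilon\theta_j}-\bar u$, $\theta\in S$. Define a controller by
$$\bar u+\sum_{j\in J_\tau}(u^j_{\varepsilon\theta_j}-\bar u)\ \text{ on the window of }\tau,\qquad\bar u+\varepsilon\sum_{j\in J_*}\theta_j(u_j-\bar u)\ \text{ elsewhere}.$$
The first sum has at most one non-zero term. So for small $\varepsilon$ this controller has values in $U$. Its trajectory $x(t;\varepsilon,\theta)$ is continuous in $\theta$ and tends uniformly to $\bar x$.

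The flow across a window has derivative uniformly close to the identity. By (4.1), followed backward along $\bar u$, it sends the reference state at the left end to the reference state at the right end plus $\varepsilon\theta_jv_j+o(\varepsilon)$, where $v_j$ is the variational vector in use. Thus an incoming displacement $\varepsilon\zeta+o(\varepsilon)$ leaves as $\varepsilon(\zeta+\theta_jv_j)+o(\varepsilon)$. Linearizing between the windows, we obtain
$$x(t;\varepsilon,\theta)=\bar x(t)+\varepsilon\sum\theta_j\xi_j(t)+o(\varepsilon),\tag{4.2}$$
uniformly for $\theta\in S$ and $t$ outside the windows.

Apply (ii) to $\phi(\theta)=h(x(t_1;\varepsilon,\theta))/\varepsilon$. We get $\varepsilon_k\downarrow0$ and $\theta^k\to\theta$ for which the terminal equation holds. By (2.2), the function $\xi=\sum\theta_j\xi_j$ satisfies $f'\xi(t_1)\le-c$, and $g'(\bar x)\xi\le-c$ on $\Gamma$. Hence $g'(\bar x)\xi\le-c/2$ on a compact neighborhood of $\Gamma$ which avoids the chosen instants. For large $k$, the phase constraint holds on this neighborhood by (4.2), and off it by uniform convergence. The cost is less than $f(\bar x(t_1))$, a contradiction.

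So (i) holds. For $\lambda=(\eta,\nu,\alpha)$ put
$$\psi(s)=(\eta f'+\alpha h')\Phi(t_1,s)+\int_{(s,t_1]}g'(\bar x(t))\Phi(t,s)\,d\nu(t).\tag{4.3}$$
The values of $\lambda$ on $K$ are the integrals $\int\psi\varphi_1(u-\bar u)\,ds$. Their non-negativity gives the pointwise minimum condition in the usual way. The values of $\lambda$ on $K_\tau$ are the numbers $\psi(\tau)v$. On an interval disjoint from $\Gamma$, the function $\psi$ is determined linearly by its value at one point. Hence $r(I)\le n$ for every $I$ contained in such an interval. For every $I$ we also have $r(I)\le1+|\Gamma|+m$. We have proved:

THEOREM 4.2. *Under the above assumptions, there exist $\eta\ge0$, a non-negative measure $\nu$ on $\Gamma$ and $\alpha\in R^m$, not all zero, and a set $E$ of instants, such that the function (4.3) satisfies*
$$\psi(t)\varphi_1(t,\bar x(t))\bar u(t)=\min_{w\in U}\psi(t)\varphi_1(t,\bar x(t))w\quad\text{for almost all }t,$$
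$$\psi(\tau)v\ge0\quad\text{for every variational vector }v\text{ at every }\tau\in(t_0,t_1)\setminus(\Gamma\cup E).$$
*The set $E$ has at most $n-1$ points in each interval disjoint from $\Gamma$, and at most $m+|\Gamma|$ points in all. In particular, $|E|\le\min(m,n-1)$ if the phase constraint is never active.*

The high-order principles of Krener [15] and of Bianchini and Stefani [16] use classes of variations which can be added to one another. Bianchini and Kawski [17] showed that variations at one instant cannot always be added. Theorem 4.2 makes no such assumption, and it confines the effect of this failure on interior arcs to the set $E$. We do not claim that its bounds are attained by control systems.
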